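# Learning Conditional Preference Networks from Sales Histories: the Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A product configurator can learn a CP-net from past sales by looking for a net that compresses them well. For acyclic nets with $n$ attributes, at most $d$ values per attribute and at most $k$ parents per node, Gimenez and Mengin showed that $O\big(d^{2k}\epsilon^{-2}(k\ln(dn)+\ln\frac1\delta)\big)$ examples suffice. We prove that, in the same model, the sample complexity is
$$\Theta\left(\frac{d^k+k\ln n}{\epsilon^2}+\frac{\ln(1/\delta)}{\epsilon}\right)$$
when $\delta\ge e^{-n}$ and $n$ exceeds $k\ln d$ by a logarithmic factor. The confidence term is linear in $1/\epsilon$, although the data are noisy and no margin is assumed. Some condition on $n$ is necessary: with few attributes, a number of examples almost linear in $d$ suffices, whatever $k$. We also give a learner that runs in polynomial time for fixed $k$ and is sample-optimal unless $\delta$ is very small.

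## 1 Introduction

Configurators help customers find their way among combinatorially many products, for instance by completing a partial choice with its best extension. Acyclic CP-nets [Boutilier et al., 2004] answer this query quickly, but the net must first be learnt. Often the only available data is the list of products sold.

Gimenez and Mengin [2024] address this task with the minimum description length principle. They evaluate a net by its normalized mean code length (NMCL) and assume that better products are sold at least as often as worse ones. Their Proposition 1 states that minimizing the empirical NMCL gives loss at most $\epsilon$, with probability at least $1-\delta$, from
$$O\left(\frac{d^{2k}}{\epsilon^2}\Big(\ln\frac1\delta+k(\ln d+\ln(n+1))\Big)\right)\tag{1}$$
examples. We know of no later improvement and of no lower bound.

The proof of (1) does not use the assumption on sales. We show that this assumption changes the rate of learning. Our contributions are:

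- an upper bound in which $d^{2k}$ becomes $d^k$, no longer multiplies any logarithm, and the cost of confidence is $\ln(1/\delta)/\epsilon$ for all $\delta\ge e^{-n}$ (Proposition 1);
- an upper bound almost linear in $d$ when there are few attributes (Proposition 2);
- a lower bound, valid for all learners, that matches the first bound (Proposition 3);
- a learning algorithm with a guarantee on every attribute, which runs in polynomial time for fixed $k$ (Proposition 4).

## 2 Related work

Most results on learning CP-nets concern pairwise comparisons [Dimopoulos et al., 2009, Alanazi et al., 2020]. For sales histories, Fargier et al. [2022] bound the sample complexity of lexicographic preference trees under a loss based on ranks. The bound (1) follows a similar uniform convergence argument.

Predicting one attribute from the others is a multiclass classification problem. General multiclass theory [Natarajan, 1989, Pabbaraju, 2026] therefore already points to a dependence on $d^k$, up to logarithms, and our Lemma 2 is a routine estimate of this kind. That theory pays $\ln(1/\delta)/\epsilon^2$ on noisy data. Its lower bounds do not apply here, since they choose the distribution of the inputs freely. We obtain the smaller confidence term from a variance inequality for CP-nets, combined with the localization technique of Bartlett et al. [2005].

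Proposition 2 adapts the histogram approximation of monotone densities due to Birgé [1987], which Acharya et al. [2015] extended to grids. In our setting the orders on the coordinates are unknown and conditional. The lower bound uses the methods of Assouad and Fano [Yu, 1997]. Its hard instances embed in a CP-net an expander code [Sipser and Spielman, 1996] and its peeling decoder [Luby et al., 2001].

Growing a graph along a topological order is a known strategy. Dimopoulos et al. [2009] use it for CP-nets with comparisons, and Chen et al. [2019] and Gao et al. [2022] use it for Gaussian networks.

## 3 Background

**Combinatorial domain.** The set $\mathcal X$ contains $n$ attributes, each with between $2$ and $d$ values. An *alternative* $o$ gives a value $o[X]$ to every attribute $X$. We write $[r]=\{1,\dots,r\}$. A *sign* is an element of $\{-1,1\}$.

**CP-nets.** A CP-net gives every attribute a set of parents and, for each instantiation of these, a linear order on its values. An *improving swap* replaces the value of one attribute by a better one, given the current values of its parents. For $1\le k<n$, let $\mathcal C_k$ be the class of acyclic CP-nets with at most $k$ parents per node.

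A *predictor* for $X$ maps the values of the other attributes to a value of $X$. It is *$k$-local* if it reads at most $k$ attributes. A net $\phi\in\mathcal C_k$ defines $k$-local predictors $g^\phi_X$, which return the preferred value of $X$.

**Probabilistic tools.** Let $\mathcal S$ be a sample of $m$ independent draws from $p$, with empirical distribution $p_{\mathcal S}$. Put $L=\ln(1/\delta)$. We use five known facts.

**(F1)** Let $Z$ be a function of $\mathcal S$ that changes by at most $1/m$ when one example changes. Then $Z\le EZ+\sqrt{L/(2m)}$ with probability at least $1-\delta$. For $J$ such functions, $E\max_iZ_i\le\max_iEZ_i+\sqrt{\ln J/(2m)}$ [Boucheron et al., 2013].

**(F2)** Let $Z=\max_u(E_pu-E_{p_{\mathcal S}}u)$, over finitely many functions $u$ with values in $[-1,1]$ and variance at most $\sigma^2$. With probability at least $1-\delta$ [Bousquet, 2002],
$$Z\le EZ+\sqrt{\frac{2(\sigma^2+4EZ)L}{m}}+\frac{2L}{3m}\le 2EZ+\sqrt{\frac{2\sigma^2L}{m}}+\frac{8L}{3m}.$$

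**(F3)** Given a finite set $\mathcal Q$ of distributions and $O(\ln(2|\mathcal Q|/\delta)/\tau^2)$ examples, one can select $\hat p\in\mathcal Q$ such that $TV(\hat p,p)\le3\min_{q\in\mathcal Q}TV(q,p)+\tau$ with probability at least $1-\delta$. Here $TV$ is the total variation distance [Devroye and Lugosi, 2001].

**(F4)** For distributions $P,Q$ and an event $A$, the data processing inequality gives $P(A)\ln(1/Q(A))\le KL(P\|Q)+\ln2$. For $0<\gamma\le1/2$, the divergence between a fair sign and a sign of mean $\pm\gamma$ is at most $\gamma^2$ in both directions.

**(F5)** Suppose a fair sign $\theta$ is observed only through $K$ independent signs of mean $\gamma\theta$, where $0<\gamma\le1/2$ and $K$ is independent of $\theta$. By Pinsker's inequality, every guess of $\theta$ errs with probability at least $(1-\sqrt{3\gamma^2EK/2})/2$. This is at least $1/4$ if $EK\le1/(6\gamma^2)$.

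## 4 Learning CP-nets from a sales history

We keep the model of Gimenez and Mengin [2024]. The code length of $o$ under $\phi$ is the number of attributes that do not have their preferred value. Writing $err_p(X,g)=p(o[X]\ne g(o))$, we have
$$NMCL_p(\phi)=\frac1n\sum_{X\in\mathcal X}err_p(X,g_X^\phi).$$

There is an unknown target $\breve\phi\in\mathcal C_k$, and $p$ is non-increasing along a linear order that extends its preferences. Equivalently, no improving swap of $\breve\phi$ decreases $p$. Indeed, under the latter condition, one can sort the alternatives by probability and break ties with a linear extension of the net. We say that $p$ is *compatible* with $\breve\phi$.

Let $loss(\phi)=NMCL_p(\phi)-NMCL_p(\breve\phi)$. The sample complexity $N(\delta,\epsilon)$ is the least $m$ for which some learner, possibly randomized, returns a net of $\mathcal C_k$ with loss at most $\epsilon$ with probability at least $1-\delta$. This must hold for all domains, targets and compatible distributions. Throughout, $0<\epsilon,\delta<1$ and
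$$D=d^k+k\ln n.$$

## 5 Theoretical results

We first derive a variance inequality from compatibility. We then prove the two upper bounds and the lower bound.

### 5.1 Variance of the excess code length

Write $f_X=g_X^{\breve\phi}$. For a predictor $g$ for $X$, let
$$\xi_{X,g}(o)=\mathbf 1\{o[X]=f_X(o)\}-\mathbf 1\{o[X]=g(o)\}.$$
The function $F_\phi=\frac1n\sum_X\xi_{X,g_X^\phi}$ has values in $[-1,1]$ and mean $loss(\phi)$.

**Lemma 1.** *Let $p$ be compatible with $\breve\phi$.*

*(a) If a function $u\ge0$ does not depend on $X$, then $E_p[u\,\xi_{X,g}]\ge0$. In particular, $f_X$ has the least error among all predictors for $X$.*

*(b) Every $\phi\in\mathcal C_k$ satisfies $E_p[F_\phi^2]\le loss(\phi)+(2k+1)/n$.*

*Proof.* (a) Fix the values $y$ of the attributes other than $X$. Their contribution to the expectation is $u(y)\big(p(y,f_X(y))-p(y,g(y))\big)$, which is nonnegative by compatibility.

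(b) Abbreviate $\xi_{X,g_X^\phi}$ to $\xi_X$. The function $\xi_Y$ reads at most $2k+1$ attributes, namely $Y$ and its parents in the two nets. If $X$ is not one of them, (a) with $u=1-\xi_Y$ gives $E_p[\xi_X\xi_Y]\le E_p\xi_X$. Otherwise, $E_p[\xi_X\xi_Y]\le1\le1+E_p\xi_X$. Summing over all ordered pairs gives
$$n^2E_p[F_\phi^2]\le n^2\,loss(\phi)+n(2k+1).\qquad\square$$

A nearly optimal net may disagree with the target on most attributes. Part (b) says that the two normalized code lengths are nevertheless close on most alternatives.

### 5.2 Upper bound on the sample complexity

Let $\Delta$ be the maximum of $|err_p(X,g)-err_{p_{\mathcal S}}(X,g)|$ over all attributes $X$ and $k$-local predictors $g$.

**Lemma 2.** $E\Delta\le\sqrt{2D/m}$.

*Proof.* For an attribute $X$ and a set $V$ of $k$ other attributes, let $\Delta_{X,V}$ be the maximum restricted to predictors for $X$ that read only $V$. Let $v$ range over the instantiations of $V$, and $x$ over the values of $X$. Then
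$$E\Delta_{X,V}\le\sum_vE\max_x|p(vx)-p_{\mathcal S}(vx)|\le\sum_v\Big(\sum_x\operatorname{Var}p_{\mathcal S}(vx)\Big)^{1/2}\le\sum_v\sqrt{\frac{p(v)}m}\le\sqrt{\frac{d^k}m}.$$
There are at most $n^{k+1}\le n^{2k}$ pairs $(X,V)$. By (F1), $E\Delta\le\sqrt{d^k/m}+\sqrt{k\ln n/m}\le\sqrt{2D/m}$. $\square$

**Proposition 1.** *If*
$$m\ge\frac{128\,D}{\epsilon^2}+32\left(\frac1\epsilon+\frac{2k+1}{n\epsilon^2}\right)\ln\frac1\delta,$$
*then, with probability at least $1-\delta$, every minimizer of the empirical NMCL over $\mathcal C_k$ has loss at most $\epsilon$.*

*Proof.* Call $\phi\in\mathcal C_k$ *bad* if $loss(\phi)>\epsilon$. We may assume that bad nets exist. For each of them, put $u_\phi=\epsilon F_\phi/loss(\phi)$. Then $|u_\phi|\le1$ and $E_pu_\phi=\epsilon$. By Lemma 1(b),
$$E_p[u_\phi^2]\le\sigma^2:=\epsilon+(2k+1)/n.$$

Let $Z$ be the maximum of $E_pu_\phi-E_{p_{\mathcal S}}u_\phi$ over bad nets. We have $Z\le2\Delta$, so Lemma 2 gives $EZ\le\epsilon/4$. Since $m\ge32\sigma^2L/\epsilon^2\ge32L/\epsilon$, (F2) gives, with probability at least $1-\delta$,
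$$Z\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon{12}<\epsilon.$$
On this event every bad net has $E_{p_{\mathcal S}}F_\phi>0$. Its empirical NMCL then exceeds that of the target, so it is not a minimizer. $\square$

If $\delta\ge e^{-n}$, then $(2k+1)L/n\le2D$. If $\epsilon\ge k/n$, then $(2k+1)/(n\epsilon^2)\le3/\epsilon$. In both cases the bound is $O(D/\epsilon^2+L/\epsilon)$.

### 5.3 Few attributes with large domains

A preference table has up to $d^k$ rows. When $n$ is small, however, a compatible distribution has a much shorter approximate description.

**Proposition 2.** *Let $\eta=\epsilon/(36n)$ and $T=\lceil\eta^{-1}\ln(d/\eta)\rceil$. For every $k$,*
$$N(\delta,\epsilon)=O\big((d\,T^{n+2}+L)/\epsilon^2\big).$$
*In particular, if $\epsilon$ and $\delta$ are fixed, $d\to\infty$ and $n=o(\ln d/\ln\ln d)$, then $N(\delta,\epsilon)\le d^{1+o(1)}$.*

*Proof.* A *box* is a product of nonempty sets of values, one per attribute. Keep $\eta$ and $T$ fixed. We claim that, for every compatible $p$ on $r$ attributes, there is a function $q\le p$ of total mass at least $(1-\eta)^{2r}$ that is a nonnegative combination of at most $T^r$ indicators of boxes.

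The case $r=0$ is trivial. For $r\ge1$, take an attribute $X$ without parents in the target. For $t\in[T]$, put in bucket $t$ the values $x$ of $X$ with $e^{-\eta t}<p(x)\le e^{-\eta(t-1)}$. The remaining values have total probability at most $de^{-\eta T}\le\eta$, and we set $q=0$ on them.

Let $x^*$ be the least preferred value of a nonempty bucket. The distribution $p(\cdot\mid x^*)$ is compatible with the net obtained by fixing $X=x^*$, so it has an approximation $q^*$ by induction. For every $x$ in the bucket, set
$$q(x,y)=p(x^*)q^*(y)\le p(x^*,y)\le p(x,y).$$
This uses at most $T^{r-1}$ boxes per bucket. Since $p(x^*)\ge(1-\eta)p(x)$, the mass is as claimed.

Now take $r=n$ and $J=T^n$. Write $q$ as a combination of $J$ uniform distributions on boxes, and round the coefficients down to multiples of $\eta/J$. The result lies below $p$ and has mass at least $1-3n\eta=1-\epsilon/12$. Once normalized, it is within $\epsilon/12$ of $p$ in total variation. The set $\mathcal Q$ of all distributions of this form satisfies
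$$\ln|\mathcal Q|\le J\big(nd+\ln(1+J/\eta)\big)=O(dT^{n+2}),$$
because $T\ge1/\eta\ge n$.

By (F3) with $\tau=\epsilon/4$, we find $\hat p$ with $TV(\hat p,p)\le\epsilon/2$. A minimizer of $NMCL_{\hat p}$ over $\mathcal C_k$ then has loss at most $\epsilon$. For the last assertion, note that $T=O(\ln^2d)$. $\square$

### 5.4 Lower bound on the sample complexity

Put $b=k\lceil\log_2d\rceil$ and $\ell=\lceil\log_2(2b)\rceil$.

**Proposition 3.** *There are absolute constants $c,C>0$ such that, for all $k\ge1$, $d\ge2$, $n\ge Cb\ell$ and $\epsilon,\delta\le c$,*
$$N(\delta,\epsilon)\ge c\left(\frac{D}{\epsilon^2}+\Big(\frac1\epsilon+\frac1{n\epsilon^2}\Big)\ln\frac1\delta\right).$$
*If moreover $\delta\ge e^{-n}$ or $\epsilon\ge k/n$, then, with absolute implied constants,*
$$N(\delta,\epsilon)=\Theta\left(\frac{d^k+k\ln n}{\epsilon^2}+\frac{\ln(1/\delta)}{\epsilon}\right).$$

The main difficulty is compatibility. Improving a parent can move many children away from their preferred values, yet the probability must not fall. We store the values of the parents redundantly, so that they can change only in rare configurations. We can then afford to give these configurations a large weight.

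**Attaching leaves.** Let $0<\gamma\le1/24$ and $\rho=(1+\gamma)/(1-\gamma)\le e^{3\gamma}$. Start from an acyclic *base* net, whose alternatives are denoted by $x$. Add sign-valued *leaves* $Y_1,\dots,Y_M$, with parents in the base and preferred values $f_j(x)$.

To generate an example, draw a hidden state $w$, then $x$ from a distribution $\mu_w$. Then draw the leaves independently with means $\gamma h_j(w,x)$, where $h_j(w,x)\in\{0,f_j(x)\}$ whenever $\mu_w(x)>0$. If fewer than $n$ attributes are used, the others are isolated and always take their preferred value.

**Lemma 3.** *Suppose that, for every $w$, every improving swap $x\to x'$ with $\mu_w(x)>0$ satisfies*
$$\mu_w(x')\ge\rho^t\mu_w(x),\qquad t=|\{j:h_j(w,x)\ne h_j(w,x')\}|.\tag{2}$$
*Then the distribution of the examples is compatible with the extended net, and every $\phi\in\mathcal C_k$ satisfies*
$$loss(\phi)\ge\frac\gamma n\sum_jW_j,\qquad W_j=\Pr\big(g^\phi_{Y_j}(o)=-h_j(w,x)\big).$$
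*The probability is over a fresh example and its hidden state.*

*Proof.* Given $w$, the probability of $(x,y)$ is $\mu_w(x)\prod_j(1+\gamma h_jy_j)/2$. Improving a leaf does not decrease it. Improving a base attribute divides the product by at most $\rho^t$, which (2) compensates. Averaging over $w$ preserves compatibility.

The excess error at $Y_j$ is $\frac\gamma2E[h_j(f_j-g^\phi_{Y_j})]=\gamma W_j$. The excess error at every other attribute is nonnegative by Lemma 1(a). $\square$

Call a random instance of this form *$m$-hard* if:

- its target is in $\mathcal C_k$ and (2) holds;
- $M\ge c_0n$, where $c_0>0$ is an absolute constant small enough for the constructions below;
- every learner given $m$ examples has $EW_j\ge1/120$ for every $j$.

On such an instance, the average of the $W_j$ is at least $1/240$ with probability at least $1/240$. With $\gamma=480\epsilon/c_0$, the loss is then at least $2\epsilon$. Thus, for small enough $\epsilon$ and $\delta$,
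$$\text{an $m$-hard instance with }\gamma=480\epsilon/c_0\text{ implies }N(\delta,\epsilon)>m.\tag{3}$$

**Unknown tables.** We need erasure decoding by a *monotone circuit*, that is, one made of constants and of AND and OR gates with two inputs. The next lemma is the standard peeling decoder in this form.

**Lemma 4.** *Let $\alpha=2^{-19}$. There are an encoding $e:\{0,1\}^b\to\{0,1\}^{2b}$ and a monotone circuit with $O(b\ell)$ gates and inputs $z_{t,a}$, for $t\in[2b]$ and $a\in\{0,1\}$, with the following property. If $I\subseteq[2b]$, $|I|\le2\alpha b$ and $z_{t,a}=\mathbf 1\{t\notin I,\ a=e(u)_t\}$, then the circuit outputs $u$.*

*Proof.* Let each of the $2b$ positions make eight independent uniform picks among $b$ checks. For $1\le s\le2\alpha b$, the probability that some $s$ positions pick at most $6s$ distinct checks is at most
$$\binom{2b}s\binom b{6s}\Big(\frac{6s}b\Big)^{8s}\le\Big(144\exp(7)\frac{s}{2b}\Big)^s\le3^{-s}.$$
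These bounds sum to less than one, so we can fix the picks so that this never happens. A set $I$ of such a size $s$ then picks more than $4s$ checks exactly once. Hence at least half of its positions are the only member of $I$ in some check.

Consider the words whose bits sum to zero modulo 2 on the set of positions of each check. They form a linear space of dimension at least $b$, so some $b$ positions take all joint values. Let $e(u)$ be a word of this space that equals $u$ on these positions.

Represent the bits $0$ and $1$ by $(1,0)$ and $(0,1)$, and an unknown bit by $(0,0)$. The monotone map
$$(z_0,z_1),(z'_0,z'_1)\mapsto(z_0z'_0\vee z_1z'_1,\ z_0z'_1\vee z_1z'_0)$$
adds two known bits, and returns "unknown" if either is unknown.

In one round, for each check and each of its positions, compute the sum of the other positions and combine it by OR with the pair of that position. With prefix and suffix sums, a round takes $O(b)$ gates. It introduces no wrong bit and at least halves the number of unknown ones. After $\ell$ rounds all bits are known, and $u$ can be read off. $\square$

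**Lemma 5.** *If $n\ge Cb\ell$ and $m\le d^k/(72\gamma^2)$, there is an $m$-hard instance.*

*Proof.* Assume first that $k\ge2$. We describe one block of the instance.

*The base.* For each input $z_{t,a}$ of Lemma 4, create $R$ binary attributes without parents, called *roots*, that prefer $0$. A chain of $R-1$ OR gates computes their disjunction and feeds it to the decoder as $z_{t,a}$.

Split the $b$ decoder outputs into $k$ strings of $\lceil\log_2d\rceil$ bits. Assemble each string with a balanced binary tree of gates that concatenate their two inputs. The *final* gate of a tree returns the corresponding number in $\{0,\dots,d-1\}$, or $0$ if it is out of range. If $d=2$, the final gates are the decoder outputs themselves. Each assembly gate has at most $d$ values. There are at most $\ell$ levels, each with at most $2^b$ joint values.

Every gate becomes an attribute. Its parents are its inputs, it prefers the value it computes, and its other values are ranked arbitrarily.

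*The support.* The hidden state $w$ is uniform in $\{0,\dots,d-1\}^k$, and we identify it with its $b$-bit representation. The $2bR$ roots of the inputs $z_{t,e(w)_t}$ are *active*. Let $x^w$ set the active roots to $1$, the other roots to $0$, and all gates to their preferred values. Let $U_w$ be the set of alternatives reachable from $x^w$ by zero or more improving swaps.

A position $t$ is *erased* in $x\in U_w$ if its $R$ active roots are all $0$. Call $x$ *intact* if at most $2\alpha b$ positions are erased, and *broken* otherwise.

Along improving swaps from $x^w$, each root, chain gate and decoder gate stays at or above its preferred value. Indeed, while this holds, an improving swap of such an attribute lowers it, and by monotonicity raises none of their preferred values. These attributes therefore only move from $1$ to $0$. In particular, a broken alternative stays broken.

It also follows that, in $x\in U_w$, each decoder output lies between the value obtained by evaluating the circuit on the roots of $x$ and its value in $x^w$. If $x$ is intact, these two values coincide by Lemma 4. No decoder output has then moved on the way to $x$, so no assembly gate has moved either. Thus the final gates spell $w$ in every intact $x$.

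*The weights.* Let $\Lambda=2^{\alpha bR}$. Let $\mu_w$ be the distribution on $U_w$ with weight $1$ on intact alternatives and $\Lambda$ on broken ones.

All $H=2^{2bR}$ settings of the active roots occur in $U_w$. By a union bound over sets of erased positions, a fraction at most $2^{2b}\Lambda^{-2}$ of them is broken. The values along an OR chain are nondecreasing, so each chain has at most $R$ settings. The gates therefore have at most $\Gamma=R^{4b}2^{O(b\ell)}$ joint settings, where the implied constant does not depend on $R$.

Take for $R$ a large enough constant multiple of $\ell$, so that
$$\Lambda\ge\max\big(2^{2b+1}\Gamma,\ 3^{b\ell}\big).$$
The broken alternatives then have total weight at most $H\,2^{2b}\Gamma/\Lambda\le H/2$, and the intact ones at least $H/2$. So $x$ is intact with probability at least $1/2$.

*The leaves.* Attach $b\ell$ leaves whose parents are the $k$ final gates. Their tables $\theta_j$ consist of independent fair signs. Put $h_j=\theta_j(w)$ if $x$ is intact, and $h_j=0$ otherwise. A swap changes the weight or some $h_j$ only if it breaks the alternative. It then multiplies the weight by $\Lambda\ge\rho^{b\ell}$, so (2) holds.

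A block has $O(b\ell)$ attributes. Use as many independent blocks as fit among the $n$ attributes. Then $M\ge c_0n$.

*The error.* Fix $j$. Condition on the fresh example having state $w$ and being intact in the block of $Y_j$. The predictor's only information on $\theta_j(w)$ is the value of $Y_j$ in the training examples where this block is intact with state $w$. Their expected number is at most $m/d^k$. By (F5), the prediction differs from $\theta_j(w)$ with probability at least $1/4$. Hence $EW_j\ge1/8$.

*The case $k=1$.* Use $\lfloor n/2\rfloor$ independent blocks, each with one base attribute, one leaf $Y$ and no hidden state. The base attribute has values $(v,s)\in[\lfloor d/2\rfloor]\times\{-1,1\}$. Draw independent fair signs $\theta_v$, and put $h=f=s\theta_v$ and $\mu(v,s)\propto1+\gamma h$. Ranking the values with $h=1$ first gives (2).

Here $v$ is uniform. Given $v$, the variables $s$ and $sY$ are independent signs of mean $\gamma\theta_v$. For the value $v$ of the fresh example, the predictor sees on average at most $1+6m/d\le1/(6\gamma^2)$ such signs, counting the fresh $s$. By (F5), $EW_j\ge1/4$. $\square$

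**Unknown parents.** The second construction uses only binary attributes.

**Lemma 6.** *Let $G=\lfloor n/(515k^2)\rfloor$. If $G\ge1024$ and $m\le k\ln(G/4)/(8\gamma^2)$, there is an $m$-hard instance.*

*Proof.* A word of $[256]^k$ agrees in more than $k/4$ positions with at most $2^k256^{3k/4}=128^k$ words. We can therefore greedily choose $k\le2^k$ words that pairwise agree in at most $k/4$ positions. Their graphs are sets $S_1,\dots,S_k\subseteq[k]\times[256]$ of size $k$, with pairwise intersections of size at most $k/4$.

*The base.* A *cell* has $256k$ binary roots, indexed by $[k]\times[256]$, that prefer $0$. It also has $k$ binary gates $B_1,\dots,B_k$. The parents of $B_a$ are the roots in $S_a$, and $B_a$ prefers $1$ exactly when more than $k/4$ of them equal $1$.

The hidden state of a cell is $0$ with probability $1/2$, and each $a\in[k]$ with probability $1/(2k)$. In state $0$, all its attributes are $0$. In state $a$, the support consists of the settings in which the roots outside $S_a$ and the gates other than $B_a$ are $0$, and $B_a$ is at least its preferred value. This set is closed under improving swaps, because the intersections are small.

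A setting in state $a$ is *intact*, with weight $1$, if more than $k/4$ roots equal $1$. Otherwise it is *broken*, with weight $e^{k/8}$. The intact weight is at least $2^{k-1}$. By Hoeffding's inequality, at most $2^ke^{-k/8}$ root settings are broken, so the broken weight is at most $2^{k+1}$. The cell is thus intact with conditional probability at least $1/5$.

The base consists of $k$ rows of $2G$ cells, all independent.

*The leaves.* Leaves are indexed by $(a,\beta,t)\in[k]\times[k]\times[G]$. For each row $r$ and each $(a,\beta)$, draw independently a uniform injection $\pi_{r,a,\beta}:[G]\to[2G]$. In row $r$, leaf $(a,\beta,t)$ has as a parent the gate $B_a$ of cell $\pi_{r,a,\beta}(t)$. It prefers $+1$ exactly when one of its $k$ parents equals $1$. Its $h$ is $0$ if one of its cells is in state $a$ and broken, and is its preferred value otherwise.

Given the hidden states, a swap changes the weight or some $h_j$ only by breaking a cell. This affects at most $k$ leaves and multiplies the weight by $e^{k/8}\ge\rho^k$. So (2) holds. There are $515k^2G$ attributes, of which $k^2G\ge n/1030$ are leaves.

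*The error.* Fix a leaf $j=(a,\beta,t)$ and condition on the parents of all the other leaves. The tuple $\theta$ of its cells is then uniform on a product of $k$ sets of size $G+1$. The joint law of the hidden states and of the attributes other than $Y_j$ does not depend on $\theta$.

Fix a predictor, and write $W(\theta)$ for the resulting value of $W_j$. Suppose that $\theta$ and $\theta'$ differ in at least $k/2$ rows. Together they use at most $2k$ cells, and at least $k$ of these belong to only one tuple. Consider the event that one of the latter is intact in state $a$ and no other used cell is in state $a$. Its probability is at least
$$k\cdot\frac1{10k}\Big(1-\frac1{2k}\Big)^{2k-1}\ge\frac1{10e}>\frac1{30}.$$
On this event the two values of $h_j$ are nonzero and opposite. Hence $W(\theta)+W(\theta')>1/30$.

Consequently, the tuples with $W(\theta)\le1/60$ pairwise agree in more than $k/2$ rows. They form a fraction at most $2^kG^{-k/2}=(4/G)^{k/2}$ of all tuples.

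Let $P$ be the joint law of $\theta$, the sample and the learner's output. Let $Q$ be the corresponding law when the training values of $Y_j$ are replaced by fair signs. Then $KL(P\|Q)\le m\gamma^2$, and under $Q$ the output is independent of $\theta$. By (F4),
$$P(W_j\le1/60)\le\frac{m\gamma^2+\ln2}{(k/2)\ln(G/4)}\le\frac12.$$
Thus $EW_j\ge1/120$. $\square$

*Proof of Proposition 3.* It suffices to prove each of the three terms separately.

*The term $D/\epsilon^2$.* Lemma 5 and (3) give $N=\Omega(d^k/\epsilon^2)$. If $G<1024$, then $k\ln n=O(k\ln(2k))=O(d^k)$, and we are done. Otherwise $k\ln n\le k\ln(G/4)+O(d^k)$, and Lemma 6 gives $N=\Omega(k\ln(G/4)/\epsilon^2)$.

For the other two terms, the attributes are signs and the target has no edges. Its best alternative $\theta$ is uniform in $\{-1,1\}^n$. Let $\nu$ be the uniform distribution, and consider a learner that succeeds with $m$ examples.

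*The term $L/\epsilon$.* Draw each example from $\nu$ with probability $1-4\epsilon$, and let it equal $\theta$ otherwise. This distribution is compatible with the target. All nets have NMCL $1/2$ under $\nu$, so $loss(\phi)$ is $4\epsilon/n$ times the code length of $\theta$ under $\phi$.

For a fixed acyclic $\phi$, revealing $\theta$ in topological order shows that this length is binomial with parameters $n$ and $1/2$. The loss is thus at least $2\epsilon$ with probability at least $1/2$. With probability $(1-4\epsilon)^m\ge e^{-8\epsilon m}$, all examples are drawn from $\nu$, and the output is then independent of $\theta$. Hence $\delta\ge e^{-8\epsilon m}/2$, which gives $m=\Omega(L/\epsilon)$.

*The term $L/(n\epsilon^2)$.* Let the attributes be independent with means $\gamma\theta_X$, where now $\gamma=8\epsilon$. This distribution is compatible, and
$$loss(\phi)=\frac\gamma n\sum_Xp\big(g^\phi_X(o)\ne\theta_X\big).$$
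For fixed $\phi$, this lies in $[0,\gamma]$. Its mean over $\theta$ is $\gamma/2$, since $\theta_X$ is independent of the attributes other than $X$. It is therefore at least $\gamma/4=2\epsilon$ with probability at least $1/3$.

Apply (F4) to the event that the output has loss at least $2\epsilon$. Take for $Q$ the true experiment, and for $P$ the one where the learner receives a sample from $\nu$. We get $L/3\le mn\gamma^2+\ln2$, so $m=\Omega(L/(n\epsilon^2))$.

The last assertion of the proposition follows from Proposition 1 and the remark after it. $\square$

For fixed $k\ge2$ and fixed small $\epsilon$ and $\delta$, the exponent of $d$ thus depends on the number of attributes. It is at most $1$ when $n=o(\ln d/\ln\ln d)$, and it equals $k$ once $n$ reaches a large constant times $\ln d\,\ln\ln d$.

## 6 CP-net learning algorithm

Proposition 1 concerns an exact minimizer of the empirical NMCL. Gimenez and Mengin [2024] prove that finding one is NP-hard when the number of parents is unrestricted, and they use hill climbing, which has no guarantee. For compatible distributions, exact minimization is not needed.

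### 6.1 Structure learning by least regret

For a given parent set, the best empirical predictor returns the most frequent value for each instantiation of the parents. For $X\notin P\subseteq\mathcal X$, let $s_X(P)$ be the least empirical error of a $k$-local predictor for $X$ that reads only attributes of $P$. Define the *regret*
$$r_X(P)=s_X(P)-s_X(\mathcal X\setminus\{X\}).$$

**Algorithm 1: Least-regret ordering**

```
Data: a sample S, a bound k
Result: an acyclic CP-net with at most k parents per node
1  P ← ∅
2  while some attribute is not in P do
3      choose X ∉ P that minimizes r_X(P)
4      give X the parents and preferred values that attain s_X(P)
5      rank the other values of X arbitrarily
6      P ← P ∪ {X}
7  return the net
```

There are at most $n^{k+1}$ pairs of an attribute and a parent set. Fitting each pair once and scanning the list at each iteration takes $O\big(n^{k+1}(km+d^{k+1}+kn)\big)$ operations.

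### 6.2 Accuracy of the learnt net

**Proposition 4.** *If $m\ge40(D+L)/\epsilon^2$, then, with probability at least $1-\delta$, Algorithm 1 returns $\phi\in\mathcal C_k$ such that*
$$err_p(X,g^\phi_X)\le err_p(X,f_X)+\epsilon\quad\text{for every attribute }X.$$
*In particular, $loss(\phi)\le\epsilon$.*

*Proof.* Parents are placed before their children, so $\phi\in\mathcal C_k$.

At any iteration, let $Y$ be the first attribute outside $P$ in a topological order of the target. Its true parents are in $P$, so $s_Y(P)\le err_p(Y,f_Y)+\Delta$. By Lemma 1(a), $s_Y(\mathcal X\setminus\{Y\})\ge err_p(Y,f_Y)-\Delta$. The chosen attribute $X$ therefore has $r_X(P)\le r_Y(P)\le2\Delta$, and
$$err_p(X,g^\phi_X)\le s_X(P)+\Delta\le s_X(\mathcal X\setminus\{X\})+3\Delta\le err_p(X,f_X)+4\Delta.$$

By Lemma 2 and (F1), with probability at least $1-\delta$,
$$4\Delta\le4\sqrt{2D/m}+4\sqrt{L/(2m)}\le\sqrt{40(D+L)/m}\le\epsilon.\qquad\square$$

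In the range of Proposition 3, Algorithm 1 is thus sample-optimal whenever $\delta\ge e^{-D}$, and in particular when $\delta\ge n^{-k}$.

## 7 Conclusion and perspectives

We have determined, up to absolute constants, the sample complexity of learning acyclic CP-nets from sales histories when $n\ge Cb\ell$ and either $\delta\ge e^{-n}$ or $\epsilon\ge k/n$. The assumption that better products sell at least as often lowers the cost of confidence, lowers the dependence on $d$ when attributes are few, and makes a greedy algorithm accurate.

Three questions remain open. When both $\delta<e^{-n}$ and $\epsilon<k/n$, Propositions 1 and 3 differ by a factor $O(k)$ in the term $L/(n\epsilon^2)$. The exact rate for $n<Cb\ell$ is unknown. Finally, we do not know whether a polynomial-time learner can attain the confidence term $L/\epsilon$ for $\delta<e^{-D}$.

## References

J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. In *NeurIPS*, 2015.

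E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4), 2005.

L. Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15(3), 1987.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6), 2002.

C. Boutilier, R. I. Brafman, C. Domshlak, H. H. Hoos, and D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21, 2004.

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106(4), 2019.

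L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Y. Dimopoulos, L. Michael, and F. Athienitou. Ceteris paribus preference elicitation with predictive guarantees. In *IJCAI*, 2009.

H. Fargier, P.-F. Gimenez, J. Mengin, and B. N. Le Nguyen. The complexity of unsupervised learning of lexicographic preferences. arXiv:2209.11505, 2022.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548, 2022.

P.-F. Gimenez and J. Mengin. Learning conditional preference networks: an approach based on the minimum description length principle. In *IJCAI*, pages 3395–3403, 2024.

M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. A. Spielman. Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 47(2), 2001.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4(1), 1989.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

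M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.
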